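# How Much of the Gain of Group Averaging Can a Canonicalization Recover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging over a finite group $G\subset O(d)$ multiplies the effective sample size of polynomial regression on the sphere by $|G|$. For canonicalized polynomials, the existing bound shows a gain only when the target is aligned with the canonicalization. We study the gain without alignment. For the permutation group, sorting gains exactly $2^{(d-1)/2}$, against $d!$ for averaging. A discontinuous canonicalization, chosen independently of the target and the sample size, gains $(d!)^{1-o(1)}$. For every finite group, the best gain of a polyhedral canonicalization lies between $(\kappa/300)^{d-1}$ and $\kappa^{d-1}$, where $\kappa$ is an explicit function of orbit sizes and fixed subspaces. In particular, for unordered point clouds in dimension at least two, every polyhedral canonicalization has gain exactly one.

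## 1 Introduction

There are two standard ways to make a model invariant without redesigning it. Group averaging evaluates the model on a whole orbit. Canonicalization evaluates it on one representative of the orbit, which leaves the designer to choose the representatives.

Tahmasebi & Jegelka (2025) compare the two methods for polynomials of degree $k$ on the sphere. Averaging divides the number of parameters by about $|G|$. Canonicalization keeps all the parameters, but it can win on targets that are *aligned* with it, meaning that canonicalized polynomials approximate them faster than their Sobolev smoothness guarantees. Without alignment, their bound for canonicalization coincides with the bound for ignoring the symmetry, whichever representatives are chosen.

A canonicalized polynomial, however, needs to be accurate on only a fraction $1/|G|$ of the sphere. Its spare parameters might let it imitate invariant polynomials of much higher degree. This leads to our question:

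> Without alignment, how much of the gain of group averaging can a canonicalization recover, and how should its representatives be chosen?

We say that a canonicalization has *resolution* $\rho$ if, at degree $k$, it approximates the invariant Sobolev ball as well as group averaging does at degree $\rho k$. Its gain in sample size is then $\rho^{d-1}$. Our contributions are the following.

- Sorting has resolution exactly $\sqrt2$ in every dimension. For $d\ge3$, every canonicalization with a convex image has resolution at most a universal constant.
- For every finite group, we determine the best resolution of a polyhedral canonicalization up to a factor independent of the group and the dimension. The construction scatters the representatives in fine periodic patterns.
- For permutations, the best resolution among all measurable canonicalizations is $\Theta(d)$.

## 2 Related Work

The sample-size gain of averaging was quantified by Bietti et al. (2021) and Tahmasebi & Jegelka (2023). Our setting comes from Tahmasebi & Jegelka (2025). Dym et al. (2024) show that continuous canonicalizations often do not exist.

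The closest later work is Sverdlov et al. (2026). For Lipschitz base models, they place the covering-number bound of a canonicalization between those of averaging and of ignoring the symmetry. Sorting attains their best bound, and discontinuous schemes can attain their worst. We study the actual worst-case risk of polynomial models, and there sorting is far from optimal.

In one variable, Adcock & Huybrechs (2014) computed the resolution power of trigonometric polynomials on an arc. We borrow their term, and the constant $1/\sin(L/4)$ below is theirs in our normalization. In several variables, Berman & Ortega-Cerdà (2018) relate polynomial sampling to pluripotential theory. Huang (2026) identifies the frequencies available to polynomials at interior points of symmetric convex bodies. These works take the domain as given. We optimize over fundamental domains and need estimates up to their boundaries.

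The analytic tools are classical: the $\bar\partial$ approach to the Bernstein–Walsh theorem, the extremal function of a simplex (Baran, 1988), and the Akhiezer–Levin extremal functions of a line with one gap or periodic gaps.

## 3 Problem Statement

### 3.1 Learning with Invariances

Let $d\ge2$, $D=d-1$, and let $S\subset\mathbb R^d$ be the unit sphere with its uniform probability measure. Fix a finite group $G\subset O(d)$ and $s>D/2$. Write $f_\ell$ for the projection of $f$ onto the space $Y_\ell$ of spherical harmonics of degree $\ell$. The targets form the ball

$$\mathcal B=\Big\{f\ \ G\text{-invariant}:\ \|f\|_{H^s}^2:=\sum_\ell\big(1+\ell^s(\ell+D-1)^s\big)\|f_\ell\|_2^2\le1\Big\}.$$

We observe $n$ pairs $(x_i,f^\star(x_i)+\epsilon_i)$ with i.i.d. uniform inputs. The noise is i.i.d., centered, independent of the inputs, and has variance $\sigma^2>0$.

### 3.2 Group Averaging and Canonicalization

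Let $\mathcal F^k$ be the polynomials of degree at most $k$ on $S$, and let $\mathcal F^k_{\rm GA}$ be the invariant ones. Then (Tahmasebi & Jegelka, 2025, Eq. 15)

$$\dim\mathcal F^k\sim 2k^D/D!,\qquad \dim\mathcal F^k_{\rm GA}\sim\dim\mathcal F^k/|G|.\tag{1}$$

A *canonicalization* is a measurable map $\pi:S\to S$ that is constant on orbits and satisfies $\pi(x)\in Gx$. Its model class is $\mathcal F^k_\pi=\{p\circ\pi:p\in\mathcal F^k\}$, which has the same dimension as $\mathcal F^k$.

A *polytope* is the intersection of $S$ with a closed polyhedral cone with nonempty interior. We call $\pi$ *polyhedral* if its image agrees, up to a null set, with a finite union $\Omega$ of polytopes. This includes every rule that selects a group element by finitely many linear sign tests. We call $\pi$ *convex* if $\Omega$ is a single polytope. Sorting, lexicographic sorting, and maximizing $\langle gx,a\rangle$ for a generic template $a$ are convex.

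For polyhedral $\pi$, the translates of $\Omega$ cover $S$ and have disjoint interiors. For invariant $f$,

$$\|f-p\circ\pi\|_2^2=|G|\,\|f-p\|^2_{L^2(\Omega)}.$$

### 3.3 Estimator and Gain

Given one of these families of spaces, let $\widehat f_k$ be the least-squares estimator at degree $k$. To keep expectations finite, set $\widehat f_k=0$ when the empirical Gram matrix of an orthonormal basis is farther than $1/2$ from the identity in operator norm. Define the *gain* $\Gamma_n$ by

$$\inf_k\sup_{f^\star\in\mathcal B}\mathbb E\|\widehat f_k-f^\star\|_2^2=C_{s,d}\Big(\frac{\sigma^2}{\Gamma_n\,n}\Big)^{\frac{2s}{2s+D}},\qquad C_{s,d}=\min_{t>0}\Big(\frac{2t^D}{D!}+t^{-2s}\Big).$$

Each method thus uses its own best degree. Limits in $k$ and $n$ are taken with $d,G,s,\pi$ fixed.

## 4 Main Results

### 4.1 Warm-Up: Resolution Determines the Gain

**Definition 1** (Resolution). Let $E_k(\pi)=\sup_{f\in\mathcal B}\operatorname{dist}_{L^2}(f,\mathcal F^k_\pi)$, and define $\rho_k$ by $E_k(\pi)=(\rho_kk)^{-s}$. Put $\underline\rho(\pi)=\liminf\rho_k$ and $\overline\rho(\pi)=\limsup\rho_k$.

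**Proposition 2.** *Every canonicalization satisfies $1\le\underline\rho\le\overline\rho\le|G|^{1/D}$. The gain tends to $1$ for $\mathcal F^k$ and to $|G|$ for $\mathcal F^k_{\rm GA}$. For polyhedral $\pi$, all its limit points lie in $[\underline\rho^{\,D},\overline\rho^{\,D}]$.*

The proof is in Appendix B. It remains to locate canonicalizations within this range.

### 4.2 Sorting and Other Convex Canonicalizations

**Theorem 3** (Convex canonicalizations).

1. *Let the symmetric group $\mathfrak S_d$ permute coordinates. Sorting has $\underline\rho=\overline\rho=\sqrt2$, so its gain tends to $2^{(d-1)/2}$.*
2. *If $\pi$ is convex and $\Omega$ has geodesic diameter $L$, then $\overline\rho(\pi)\le1/\sin(L/4)$. For $d\ge3$, this is at most a constant independent of $d$, $G$ and $\pi$.*

The proof is in Appendix D. A convex domain contains a long arc, and oscillations along that arc are hard to approximate however thin the domain is. For sorting, the worst arcs join the two constant vectors.

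### 4.3 The Best Canonicalization

For $x\in S$, let $F_x\subset\mathbb R^d$ be the subspace fixed pointwise by the stabilizer $G_x$, and put $j(x)=\dim F_x-1$. Define

$$\kappa(G)=\min_{x\,:\,j(x)\ge1}|Gx|^{1/j(x)}.$$

Generic points contribute $|G|^{1/D}$. Points with nontrivial stabilizers may contribute less.

**Theorem 4** (Optimal resolution). *For every finite $G\subset O(d)$:*

1. *Every polyhedral canonicalization has $\overline\rho(\pi)\le\kappa(G)$.*
2. *Some polyhedral canonicalization, depending only on $G$, has $\underline\rho(\pi)\ge\kappa(G)/300$ for every $s$.*

The proof is in Appendix E. The construction cuts the quotient into small cells. It splits each cell into interleaved periodic patterns and moves different patterns to different places on the sphere. A polynomial may then be very large in the gaps of a pattern, which lets it oscillate rapidly on the pattern itself. A $j$-dimensional cell needs about $\rho^j$ patterns, and only $|Gx|$ places are available. This accounts for the formula for $\kappa$.

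**Corollary 5** (Permutations). *For $G=\mathfrak S_d$, the best resolution among all measurable canonicalizations is $\Theta(d)$. Some polyhedral canonicalization has $\liminf\Gamma_n\ge d!/300^{d-1}$.*

*Proof.* A vector with $j+1$ distinct entries has $j(x)=j$. Its orbit has at least $d(d-1)\cdots(d-j+1)$ points, and the geometric mean of these factors decreases with $j$. Hence $\kappa=(d!)^{1/(d-1)}\sim d/e$. Apply Theorem 4 and Proposition 2. □

**Remark 6.** The factor $300$ is not optimized, and it becomes $300^{d-1}$ in the gain. We do not bound the number of polytopes or the degree at which the asymptotics take effect. When $\kappa<|G|^{1/D}$, we leave open whether a non-polyhedral canonicalization can exceed $\kappa$.

## 5 Examples

The table lists asymptotic gains. In the last row, $\Theta(m)$ hides absolute constants.

| Action | Averaging | Standard scheme | Best polyhedral scheme |
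|---|---|---|---|
| $\mathfrak S_d$ on $\mathbb R^d$ | $d!$ | $2^{(d-1)/2}$ (sorting) | $(d!)^{1-o(1)}$ |
| $\mathfrak S_m$ on rows of $\mathbb R^{m\times q}$, $q\ge2$ | $m!$ | $1$ (lexicographic sorting) | $1$ |
| $m$ rotations about an axis of $\mathbb R^3$ | $m$ | at most $2$ (a wedge) | $\Theta(m)$ |

In the second row, a cloud of identical points has $|Gx|=1$ and $j(x)=q-1\ge1$, so $\kappa=1$. The hard targets concentrate near such clouds. In the third row, $\kappa=\sqrt m$, while a wedge contains an arc of length $\pi$.

## 6 Conclusion

Canonicalized polynomials can benefit from symmetry without alignment, but the benefit depends strongly on the representatives. For $d\ge3$, convex choices raise the effective degree by a bounded factor. Scattered choices raise it by order $\kappa(G)$, which is optimal among polyhedral schemes. It remains open whether resolution $\Theta(d)$ for permutations can be reached by a rule as cheap to evaluate as sorting.

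## References

- B. Adcock and D. Huybrechs. On the resolution power of Fourier extensions for oscillatory functions. *J. Comput. Appl. Math.*, 2014.
- S. Agmon. *Lectures on Elliptic Boundary Value Problems*. 1965.
- M. Baran. Siciak's extremal function of convex sets in $\mathbb C^N$. *Ann. Polon. Math.*, 1988.
- R. Berman and J. Ortega-Cerdà. Sampling of real multivariate polynomials and pluripotential theory. *Amer. J. Math.*, 2018.
- A. Bietti, L. Venturi and J. Bruna. On the sample complexity of learning under geometric stability. *NeurIPS*, 2021.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. 1995.
- A. Cohen, M. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 2013.
- J.-P. Demailly. *Analytic Methods in Algebraic Geometry*. 2012.
- N. Dym, H. Lawrence and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
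- C. Gorodski, C. Lange, A. Lytchak and R. Mendes. A diameter gap for quotients of the unit sphere. arXiv:1903.12619, 2019.
- B. Green. On the width of transitive sets: bounds on matrix coefficients of finite groups. *Duke Math. J.*, 2020.
- X. Huang. Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844, 2026.
- Y. Sverdlov, B. Friedman, S. Hordan and N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008, 2026.
- B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.
- B. Tahmasebi and S. Jegelka. Generalization bounds for canonicalization: a comparative study with group averaging. *ICLR*, 2025.

## A Background on the Complex Sphere

The dot product is bilinear, and "psh" means plurisubharmonic. Let $X=\{z\in\mathbb C^d:z\cdot z=1\}$. Every $z\in X$ equals $\cosh(\tau)x+i\sinh(\tau)v$ for orthonormal real $x,v$ and some $\tau\ge0$. Put

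$$h(z)=\tau=\operatorname{arcsinh}|\operatorname{Im}z|=\tfrac12\operatorname{arccosh}|z|^2.$$

This function is psh, since it is the maximum of $\log|(a+ib)\cdot z|$ over orthonormal real $a,b$. We use four standard facts.

**(F1)** If $p\in\mathcal F^k$, then $|p|\le e^{kh}\sup_S|p|$ on $X$. This is the growth bound for trigonometric polynomials, applied on great circles.

**(F2)** If $q$ is holomorphic near $\{h\le T\}$, with $T\ge1$, and $|q|\le B$ on that set, then $\|q_\ell\|_\infty\le4B\dim(Y_\ell)e^{-\ell T}$.

Indeed, the average of $q(x\cos t+v\sin t)$ over unit $v\perp x$ is $\sum c_m\cos mt$, with $|c_m|\le2Be^{-mT}$. The value $q_\ell(x)$ is its integral against the zonal kernel of $Y_\ell$. That kernel is bounded by $\dim Y_\ell$ and annihilates the terms with $m<\ell$.

**(F3)** For a polytope $P$, $k\ge1$ and $p\in\mathcal F^k$,

$$\sup_P|p|\le C_Pk^D\|p\|_{L^2(P)},\qquad \sup_S|p|\le e^{C_Pk}\|p\|_{L^2(P)}.$$

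To see this, join a maximum point of $|p|$ on $P$ to a fixed interior cap. This gives arcs in $P$ of length bounded below, whose initial directions have measure bounded below. On these arcs, Videnskii's inequality gives $|p'|\le Ck^2\sup_P|p|$. Hence $|p|\ge\frac12\sup_P|p|$ on a subset of $P$ of measure $ck^{-2D}$. The second bound follows from Chebyshev's growth bound on great circles through the cap. See Borwein & Erdélyi (1995) for the one-variable inequalities.

**(F4)** (Hörmander's estimate; Demailly, 2012, Chapter 5.) Consider a Stein manifold of dimension $D$ with a Kähler form $\omega$, and a psh function $\varphi$ with $i\partial\bar\partial\varphi\ge\omega$. Every smooth, compactly supported, $\bar\partial$-closed $(D,1)$-form $\alpha$ equals $\bar\partial\beta$ for some $\beta$ with

$$\int|\beta|_\omega^2e^{-\varphi}dV_\omega\le\int|\alpha|_\omega^2e^{-\varphi}dV_\omega.$$

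## B Proof of Proposition 2

Since $\mathcal F^k_{\rm GA}\subset\mathcal F^k_\pi$, truncating the harmonic expansion gives $E_k\le k^{-s}$.

If $\lambda^D>|G|$ and $k$ is large, (1) gives a unit vector in $\mathcal F_{\rm GA}^{\lfloor\lambda k\rfloor}$ orthogonal to $\mathcal F^k_\pi$. Its Sobolev norm is at most $(1+o(1))(\lambda k)^s$, so $\overline\rho\le\lambda$. Likewise, for any $\lambda>1$ and large $k$ there are invariant harmonics with degree in $(k,\lambda k]$. The worst-case approximation errors of $\mathcal F^k$ and $\mathcal F^k_{\rm GA}$ are therefore $(1+o(1))k^{-s}$.

For the risk we follow Cohen et al. (2013). Let $\phi=(\phi_1,\dots,\phi_N)$ be an orthonormal basis of the model, $\widehat\Sigma$ its empirical Gram matrix, and $K=\operatorname{ess\,sup}|\phi|^2$. In all three cases $K\le Ck^{2D}$, by (F3).

Suppose first that $k\le C_1n^{1/(2s+D)}$. Since $s>D/2$, the ratio $K/n$ decays polynomially in $n$. The matrix Chernoff bound

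$$\Pr(\|\widehat\Sigma-I\|>\delta)\le2Ne^{-c\delta^2n/K}\qquad(0<\delta<1)$$

shows that $\widehat\Sigma=I+o(1)$ outside an event of superpolynomially small probability.

Let $r$ be the residual of the orthogonal projection of $f^\star$ onto the model, and let $b=\frac1n\sum_i r(x_i)\phi(x_i)$. Then $\mathbb E|b|^2\le K\|r\|_2^2/n$. When $\|\widehat\Sigma-I\|\le1/2$, the risk conditional on the inputs is

$$\|r\|_2^2+|\widehat\Sigma^{-1}b|^2+\frac{\sigma^2}{n}\operatorname{tr}\widehat\Sigma^{-1}.$$

Thus the risk is $(1+o(1))(\|r\|_2^2+\sigma^2N/n)$, uniformly over $\mathcal B$ and these $k$.

For any $k$, the risk at $f^\star=1$ is at least $\min(1,2\sigma^2N/(3n))$. So larger degrees are not optimal once $C_1$ is large. Minimizing over $k$, using (1), gives the stated gains. □

## C Two Criteria for Resolution

Throughout this section, $\pi$ is polyhedral.

### C.1 Lower Bounds

For $E\subset S$, let $\mathcal L(E)$ be the set of continuous psh functions $u$ on $X$ with $u\le0$ on $E$ and $u-h$ bounded above. It contains $h$ and is closed under finite maxima and convex combinations. We say that $E$ has a *$\rho$-barrier* at $x\in S$ if some $u\in\mathcal L(E)$ satisfies $u\ge\rho h$ on a neighborhood of $x$ in $X$. Barriers for $E$ are also barriers for its subsets.

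**Lemma 7.** *If $\Omega$ has a $\rho$-barrier at each of its points, then $\underline\rho(\pi)\ge\rho$.*

*Proof.* A finite maximum gives $u\in\mathcal L(\Omega)$ with $u\ge\rho h$ on a neighborhood of $\Omega$. Take a smooth cutoff $\chi$, compactly supported in that neighborhood and equal to $1$ near $\Omega$. Put $J=\operatorname{supp}\bar\partial\chi$.

For $x\in S\setminus\Omega$, the function

$$\log^+\frac{|1+x\cdot z|}{\max_{y\in\Omega}(1+x\cdot y)}$$

belongs to $\mathcal L(\Omega)$ and is positive at $x$. The maximum of $h$ and finitely many such functions is some $w\in\mathcal L(\Omega)$ that is positive on $J$. Fix $\varepsilon\in(0,1)$ and put $U=(1-\varepsilon)u+\varepsilon w$. For some $\delta>0$,

$$U\ge(1-\varepsilon)\rho h+2\delta\quad\text{on }J.$$

Let $m=\lfloor(1-\varepsilon)\rho k\rfloor$, and let $f\in\mathcal F^m$ satisfy $\sup_S|f|\le1$. By (F1), $|f|e^{-kU}\le e^{-2\delta k}$ on $J$.

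The form $\Theta=dz_2\wedge\dots\wedge dz_d/z_1$ extends to a holomorphic volume form on $X$, with Euclidean norm proportional to $1/|z|$. Apply (F4) to $f\,\bar\partial\chi\wedge\Theta$, with

$$\omega=i\partial\bar\partial\log(1+|z|^2),\qquad\varphi=2kU+\log(1+|z|^2).$$

The integral norm of a $(D,0)$-form does not depend on the metric. We therefore obtain a function $v$ with $\bar\partial v=f\bar\partial\chi$ and

$$\int_X|v|^2e^{-2kU}|z|^{-4}\,dV\le Ce^{-4\delta k},$$

where $dV$ is Euclidean volume and $C$ is independent of $k$ and $f$. The function $p=\chi f-v$ is holomorphic on $X$.

We apply the submean inequality for holomorphic functions, $|q(z)|^2\le Cr^{-2D}\int_{X\cap\{|z'-z|<r\}}|q|^2dV$, twice.

- With $r=1$, it gives $p=O(e^{(k+2)h})$. Letting $T\to\infty$ in (F2) shows that $p$ is a polynomial of degree at most $k+2$.
- With $r$ so small that $\chi=1$ and $U\le\delta$ within distance $r$ of $\Omega$, it gives $|f-p|=|v|\le Ce^{-\delta k}$ on $\Omega$.

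Replace $p$ by its real part on $S$. The degree-$m$ truncation of a target in $\mathcal B$ is invariant, has error at most $m^{-s}$, and has supremum at most $(\dim\mathcal F^m)^{1/2}$. Applying the above to it gives $E_{k+2}\le m^{-s}+Ck^{D/2}e^{-\delta k}$. Let $k\to\infty$, then $\varepsilon\to0$. □

### C.2 Upper Bounds

The next lemma turns a hard function on a great subsphere into a hard target. The subsphere is allowed to meet $\Omega$ only along its boundary. Fix an integer $m\ge s$.

**Lemma 8.** *Let $F$ be a subspace of dimension at least two, and let $S_F=S\cap F$. Let $A\subset S_F$ be a finite disjoint union of compact sets, each contained in one polytope of $\Omega$. Suppose that smooth functions $\phi_k$ on $S_F$, supported in $A$ and of unit $L^2$ norm, satisfy*

$$\operatorname{dist}_{L^2(A)}(\phi_k,\mathcal F^k)\to1,\qquad \limsup k^{-2m}\|\Delta^m\phi_k\|_2\le\lambda^{2m}$$

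*for some $\lambda>0$. Then $\overline\rho(\pi)\le\lambda$.*

*Proof.* By Stone–Weierstrass, there is a polynomial map $\nu:F\to\mathbb R^d$ sending each piece of $A$ into the interior of the corresponding cone. For $x\in S_F$ and $v\in F^\perp$ with $|v|\le w$, put

$$R(x,v)=\frac{y}{\sqrt{y\cdot y}},\qquad y=x+v+t\nu(x).$$

Fix a small $\varepsilon>0$. Let $C_0$ be the constant in (F3) for one polytope of $\Omega$, and put $T=(C_0+2)/\varepsilon$. If $t>0$ is small enough, and then $w$ is small enough, the following hold.

1. $R$ is a diffeomorphism onto its image, with Jacobian in $[1-\varepsilon,1+\varepsilon]$. The pulled-back metric differs from the product metric by $O(t+w)$.
2. $R(x,v)\in\operatorname{int}\Omega$ for $x\in A$, because $x+t\nu(x)$ is interior to a cone.
3. Each $R(\cdot,v)$ extends holomorphically to a neighborhood of $\{h\le T\}$ in the complexification of $S_F$, and maps that set into $\{h\le T+1\}$.

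Let $k'=\lceil(1+\varepsilon)k\rceil$. Define $f_0(R(x,v))=\phi_{k'}(x)\chi(v)$, where $\chi$ is a fixed nonzero bump supported in $|v|<w$, and extend by zero. If $F^\perp=0$, take $\chi=1$. The function $f=\sum_gf_0\circ g$ is invariant, and its summands have disjoint supports.

*Smoothness.* By elliptic regularity and interpolation, the derivatives of $\phi_{k'}$ of order $2m$ are $O(k^{2m})$ in $L^2$, and those of lower order are $o(k^{2m})$. By property 1, for $t,w$ small and $k$ large,

$$\|\Delta^mf\|_2\le(1+\varepsilon)(\lambda k')^{2m}\|f\|_2.$$

Hölder's inequality on the harmonic expansion gives $\|f\|_{H^s}\le(1+2\varepsilon)(\lambda k')^s\|f\|_2$.

*Approximation.* Let $p\in\mathcal F^k$ best approximate $f_0$ in $L^2(\Omega)$. Its norm there is bounded, so (F3) and (F1) give $|p|\le Ce^{k(C_0+h)}$. By property 3 and (F2), the components of $p\circ R(\cdot,v)$ of degree above $k'$ have total size at most

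$$Ck^De^{k(C_0+T+1)-k'T}\le Ck^De^{-k}.$$

Consequently, uniformly in $v$,

$$\|\chi(v)\phi_{k'}-p\circ R(\cdot,v)\|_{L^2(A)}\ge|\chi(v)|-o(1).$$

Integrating over $v$ gives $\operatorname{dist}(f,\mathcal F^k_\pi)\ge(1-2\varepsilon)\|f\|_2$ for large $k$. Hence $E_k\ge\frac{1-2\varepsilon}{1+2\varepsilon}(\lambda k')^{-s}$. Let $k\to\infty$, then $\varepsilon\to0$. □

## D Proof of Theorem 3

**Upper bound.** By convexity, $\Omega$ contains a great-circle arc $A=\{|\theta|\le L/2\}$. Substitute $\sin(\theta/2)=\sin(L/4)\sin\psi$, with $|\psi|\le\pi/2$. Let $\phi_k$ be the normalization of

$$\beta(\theta)\cos\big((2+\varepsilon)k\psi(\theta)\big),$$

where $\beta$ is an even bump supported near $0$. This function is orthogonal on $A$ to all odd functions.

An even trigonometric polynomial $p$ of degree at most $k$ in $\theta$ has degree at most $2k$ in $\psi$. Its Fourier coefficients in $\psi$ are bounded by $\sup_A|p|\le Ck\|p\|_{L^2(A)}$, by (F3) on the circle. Its frequencies differ from $\pm(2+\varepsilon)k$ by at least $\varepsilon k$. Repeated integration by parts in $\psi$ therefore gives $\langle\phi_k,p\rangle=o(1)\|p\|_{L^2(A)}$.

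So Lemma 8 applies with $\lambda=(2+\varepsilon)\max_{\operatorname{supp}\beta}\psi'$. Since $\psi'(0)=1/(2\sin(L/4))$, shrinking $\varepsilon$ and the support of $\beta$ gives $\overline\rho\le1/\sin(L/4)$.

We have $L\ge\operatorname{diam}(S/G)$. For finite $G$ and $d\ge3$, this diameter exceeds a universal positive constant (Gorodski et al., 2019, Main Theorem; see also Green, 2020). This proves part 2. For sorting, $\Omega$ contains both poles $\pm\mathbf1/\sqrt d$, so $L=\pi$ and $\overline\rho\le\sqrt2$.

**Coordinates for sorting.** Let $\alpha_1,\dots,\alpha_D$ be the linear forms giving consecutive coordinate differences, so that $\Omega=\{\alpha_j\ge0\ \forall j\}$. Their Gram matrix is $2I-N$, where $N$ is the adjacency matrix of a path. The binomial series shows that all entries of $H=(2I-N)^{-1/2}$ are positive.

Use the orthonormal coordinates $z_0=\mathbf1\cdot z/\sqrt d$ and $z_i=\sum_jH_{ij}\alpha_j(z)$. On $\Omega$, all of $x_1,\dots,x_D$ are positive, except at the poles, where they vanish.

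**A family of barriers.** Let $w_1,\dots,w_r$ be real affine functions that are nonnegative on $\Omega$ and sum to $1$. Then

$$u=\operatorname{arccosh}\sum_a|w_a|\in\mathcal L(\Omega).$$

Indeed, $u=2h(\sqrt{w_1},\dots,\sqrt{w_r})$, with $h$ taken on the complex sphere in $\mathbb C^r$. It is thus psh away from the zeros of the nonzero $w_a$, and across them by continuity.

Write $\operatorname{Im}z=\sinh(h)v$ with $|v|=1$. The inequality $|w|-\operatorname{Re}w\ge(\operatorname{Im}w)^2/(2|w|)$ gives

$$\cosh u(z)-1\ge\tfrac12h(z)^2Q(z,v),\qquad Q(z,v)=\sum_a\frac{(\nabla w_a\cdot v)^2}{|w_a(z)|}.\tag{2}$$

With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, the function $Q$ is lower semicontinuous.

Take $b,c\in S$ whose midpoint $\mu$ has $\mu_0=0$ and $\mu_i\ge0$ for $i\ge1$. The functions

$$\tfrac12(1-b\cdot z),\quad\tfrac12(1-c\cdot z),\quad \mu_1z_1,\ \dots,\ \mu_Dz_D$$

form such a family. For $x\in\Omega$ and unit $v\perp x$,

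$$Q(x,v)=\frac{(b\cdot v)^2}{2(1-b\cdot x)}+\frac{(c\cdot v)^2}{2(1-c\cdot x)}+\sum_{i\ge1}\frac{\mu_iv_i^2}{x_i}.$$

We choose $b,c$ in three cases.

- If $0<|x_0|<1$, take $b=x\cos\varepsilon+v\sin\varepsilon$, and obtain $c$ by negating $b_0$. As $\varepsilon\to0$, the three terms tend to $1$, $v_0^2$ and $1-v_0^2$.
- If $x_0=0$, take $b,c=x\cos\varepsilon\pm v\sin\varepsilon$. Each of the first two terms tends to $1$.
- At a pole, take $b=c=(0,D^{-1/2},\dots,D^{-1/2})$. The third term is infinite.

Now fix $\rho^2<q<2$ and $x\in\Omega$. For each unit $v\perp x$, some family has $Q>q$ near $(x,v)$. By compactness, finitely many families cover all these directions. As $z\to x$, the direction of $\operatorname{Im}z$ approaches $x^\perp$. By (2), the maximum of the corresponding functions $u$ is a $\rho$-barrier at $x$. Lemma 7 gives $\underline\rho\ge\sqrt2$. □

## E Proof of Theorem 4

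### E.1 The Upper Bound

Fix $x$ with $j=j(x)\ge1$, and let $F=F_x$. The restriction of $g$ to $F$ depends only on the coset $gG_x$. Thus $S_F$ is covered by $|Gx|$ sets of the form $S_F\cap g^{-1}\Omega$. After replacing $F$ by a translate, $\Omega$ occupies a fraction at least $1/|Gx|$ of $S_F$.

Let $\lambda>|Gx|^{1/j}$. Choose finitely many disjoint closed caps of $S_F$, each inside a polytope of $\Omega$, whose union $A$ occupies a fraction $a>\lambda^{-j}$. Weyl's law for the Dirichlet problem for $\Delta^{2m}$ (Agmon, 1965) gives a subspace of $C_c^\infty(\operatorname{int}A)$ of dimension

$$(a\lambda^j+o(1))\,2k^j/j!$$

on which $\|\Delta^m\phi\|_2\le(\lambda k)^{2m}\|\phi\|_2$. For large $k$, this exceeds the dimension of $\mathcal F^k|_{S_F}$. The subspace therefore contains a unit vector orthogonal to $\mathcal F^k|_{S_F}$, and Lemma 8 gives $\overline\rho\le\lambda$. □

### E.2 Local Barriers

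For $y\in S$ and an orthonormal basis $a_1,\dots,a_D$ of $y^\perp$, use the chart $\zeta=\xi+i\eta=(a_i\cdot z)_i$ on $X$ near $y$. For $r\le1/10$, on $N_r=\{|\xi|\le r,\ |\eta|\le r\}$ we have

$$0.99|\eta|\le h\le1.01|\eta|.$$

**Lemma 9** (Gluing). *Let $u\in\mathcal L(E)$ satisfy $u\ge\lambda|\eta|$ on $N_r$. Let $v$ be continuous and psh on $\mathbb C^D$, with $v\le0$ on $E\cap N_r$. Suppose $v\le\lambda'|\eta|+\tau$, where $\lambda'<\lambda$ and $\tau<(\lambda-\lambda')r/8$. Then some $u'\in\mathcal L(E)$ satisfies $u'\ge v$ on $N_{r/2}$.*

*Proof.* The function

$$\psi=|\eta|^2-(|\xi|-r/2)_+^2=\max_{a\in\mathbb R^D,\ |a|\le r/2}-\operatorname{Re}\,(\zeta-a)\cdot(\zeta-a)$$

is psh. It is nonpositive at real points and nonnegative on $N_{r/2}$. Put $\tilde v=v+\frac{\lambda-\lambda'}{2r}\psi$. On both parts $|\xi|=r$ and $|\eta|=r$ of $\partial N_r$, the hypotheses give $\tilde v<\lambda|\eta|\le u$. Take $u'=\max(u,\tilde v)$ on $N_r$ and $u'=u$ elsewhere. □

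A point with $j(y)=0$ may be fixed by the whole group, so there may be nowhere to move it. We handle such points by removing small holes around them.

**Lemma 10** (Holes). *Let $j(y)=0$ and $\rho>0$. Every neighborhood of $y$ contains a compact set $Z\not\ni y$ such that $Z$ contains at most half of each $G_y$-orbit and $S\setminus Z$ has a $\rho$-barrier at $y$.*

*Proof.* Choose unit vectors $\theta_1,\dots,\theta_J\in\mathbb R^D$ with $\max_i|\theta_i\cdot\eta|\ge0.99|\eta|$ for all $\eta$. Let $b_i=2^{-i}\theta_i$, and let $O_i$ be the closed ball of radius $|b_i|/4$ about $b_i$. The ranges of $|\xi|$ on these balls are disjoint. Define

$$w(\zeta)=\max_i\Big|\operatorname{Im}\sqrt{(\zeta-b_i)\cdot(\zeta-b_i)-|b_i|^2/16}\Big|.$$

This function is psh and vanishes at real points outside the balls. The inequality $|\operatorname{Im}\sqrt{c\cdot c}|\le|\operatorname{Im}c|$, applied to $c=(\zeta-b_i,\sqrt{-1}\,|b_i|/4)$, gives $w\le|\eta|+1$. Near $0$, the $i$th root is holomorphic and real at real points, with gradient $\pm4\theta_i/\sqrt{15}$ at $0$. Hence $w\ge1.02|\eta|$ near $0$.

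Suppose $u\in\mathcal L(S\setminus Z)$ satisfies $u\ge\lambda|\eta|$ near $y$. Initially $Z=\emptyset$, $u=h$ and $\lambda=0.99$. For small $t$, add the balls $tO_i$ to $Z$ and apply Lemma 9 to $v=0.99\lambda t\,w(\zeta/t)$. This replaces $\lambda$ by at least $1.009\lambda$, on a smaller neighborhood. Finitely many repetitions give a $\rho$-barrier. Choose each $t$ so small that the ranges of $|\xi|$ on all the balls remain disjoint.

The group $G_y$ acts orthogonally on $\xi$, so each orbit meets at most one ball $O$. Suppose $O$ contains more than half of the orbit of $\xi$. Then every $g\in G_y$ equals $g_1^{-1}g_2$ with $g_1\xi,g_2\xi\in O$. It follows that

$$|g\xi-\xi|\le\operatorname{diam}O<|\xi|\qquad\text{for all }g\in G_y.$$

But $j(y)=0$ forces the average of $g\xi$ to be zero, a contradiction. □

### E.3 The Construction

If $\kappa\le300$, any polyhedral canonicalization works by Proposition 2. Otherwise put $M=\lfloor\kappa/72\rfloor\ge4$, so that $M/3\ge\kappa/300$. We construct an open set $W$ that meets every orbit and has an $(M/3)$-barrier at each of its points.

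Distances are Euclidean, and $B(x,r)$ denotes a closed cap of $S$. Define

$$\operatorname{load}(Z)=\max_{x\in S}\frac{\#\{g:gx\in Z\}}{|G|}.$$

Load is subadditive. By compactness, a compact set has the same load as its sufficiently small closed neighborhoods.

The sets $S_{\le j}=\{x:j(x)\le j\}$ are closed and invariant. For $j=0,\dots,D$, we build open sets $W_j$ and compact reserved sets $Z_j$ with

$$GW_j\supset S_{\le j},\qquad\operatorname{load}(Z_j)\le\tfrac12+\sum_{i=1}^j4^{-i}.$$

**Stage $0$.** The set $S_{\le0}$ is finite. Apply Lemma 10 at one representative of each of its orbits, in caps so small that the corresponding caps about all points of $S_{\le0}$ are disjoint. The union $Z_0$ of the holes has load at most $1/2$.

Choose an open neighborhood $V$ of the representatives, disjoint from $Z_0$, at every point of which $S\setminus Z_0$ has an $(M/3)$-barrier. Choose a smaller open neighborhood $W_0$ with $\overline{W_0}\subset V$. If $S_{\le0}$ is empty, so are these sets.

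**Stage $j\ge1$: a net.** Let $K=S_{\le j}\setminus GW_{j-1}$. This is a compact invariant set on which $j(x)=j$, and hence $|Gx|\ge\kappa^j$. Choose $\delta<10^{-3}$ such that:

- (a) points of $K$ within distance $16\delta$ have the same subspace $F_x$, and belong to the same orbit only if they are equal;
- (b) the closed $4\delta$-neighborhood of $Z_{j-1}$ has the same load as $Z_{j-1}$;
- (c) every cap of radius $4\delta$ that meets $W_0$ lies in $V$.

To justify (a), let $x\in K$ be close to $x^*\in K$. Then $G_x\subset G_{x^*}$, so $F_x\supset F_{x^*}$. These spaces have equal dimension and therefore coincide, so $G_{x^*}$ fixes $x$. Elements outside $G_{x^*}$ move a small neighborhood of $x^*$ off itself. Compactness of $K$ now gives (a).

Let $Y\subset K$ be a maximal invariant $\delta$-separated set. By (a) and maximality, the open $\delta$-caps about $Y$ cover $K$.

Every cap $B(x,8\delta)$ contains at most $18^j$ points of $Y$. Indeed, by (a) these points lie in one great $j$-sphere. Their projections to its tangent space at the point nearest $x$ are $0.99\delta$-separated and lie in a ball of radius $8\delta$. The volume bound gives at most $(1+16/0.99)^j\le18^j$ of them.

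**Stage $j$: reserving caps.** Suppose $Y'\subset Y$ has at most $M^j$ points in each orbit. For every $x\in S$,

$$\frac{\#\{g:\operatorname{dist}(gx,Y')\le8\delta\}}{|G|}\le\sum_{y\in Y'}\frac{|Gy\cap B(x,8\delta)|}{|Gy|}\le\Big(\frac{18M}{\kappa}\Big)^j\le4^{-j}.\tag{3}$$

Since $\frac12+\sum_{i\ge1}4^{-i}<1$, (b) and (3) show that every orbit has a point farther than $4\delta$ from $Z_{j-1}$ and farther than $8\delta$ from $Y'$.

We can therefore add points greedily until $Y'$ has exactly $M^j$ points in each orbit of $Y$. The caps $B(y,4\delta)$, $y\in Y'$, are pairwise disjoint and miss $Z_{j-1}$. Add them to $Z_{j-1}$ to form $Z_j$. The load bound follows from (3).

**Stage $j$: placing patterns.** Fix an orbit $Gy\subset Y$. Choose the chart at $y$ so that $a_1,\dots,a_j$ span $F_y\cap y^\perp$. Label the selected points of this orbit as $g_my$, with $m\in\{0,\dots,M-1\}^j\times\{0\}^{D-j}$. Take $t>0$ with $t\sqrt D\log(M+1)<\delta/25$, and define

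$$\Pi_m=\Big\{x\in S:\ |x-y|<\delta,\ \ \Big|\sin\Big(\frac{\xi_i}t-\frac{\pi m_i}M\Big)\Big|<\frac2M\ \text{ for all }i\Big\}.$$

Because $\sin(\pi/(2M))<2/M$, these open sets cover the part of $F_y$ in the open $\delta$-cap about $y$. By (a), they cover the part of $K$ in that cap. Form $W_j$ by adding the sets $g_m\Pi_m$, for all orbits of $Y$, to $W_{j-1}$. Then $GW_j\supset S_{\le j}$.

**Barriers.** The set $W=W_D$ meets every orbit and misses $Z_0$. It therefore has an $(M/3)$-barrier at every point of $V$. By (c), this handles $W_0$ and every pattern whose reserved cap meets $W_0$.

Consider any other pattern $g_m\Pi_m$. The reserved caps of all stages are disjoint, so this pattern is the only part of $W$ in its cap. In the chart at $y$, this means $g_m^{-1}W\cap N_{2\delta}=\Pi_m$.

For $w\in\mathbb C$, let

$$\gamma(w)=\big|\operatorname{Im}\arcsin\big(\tfrac M2\sin w\big)\big|.$$

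This is the Green function of the complement of $[-1,1]$ composed with an entire function. It is subharmonic and satisfies $0\le\gamma(w)\le|\operatorname{Im}w|+\log(M+1)$. At real $w$ with $|\sin w|<2/M$, it vanishes, and the local holomorphic branch has derivative of modulus

$$\frac M2\cdot\frac{|\cos w|}{\sqrt{1-M^2\sin^2(w)/4}}\ge\frac M2.$$

Now put

$$v(\zeta)=0.8\,t\Big(\sum_{i=1}^D\gamma\big(\zeta_i/t-\pi m_i/M\big)^2\Big)^{1/2}.$$

It is psh, as a maximum of nonnegative combinations of psh functions, and it vanishes on $\Pi_m$. Everywhere, $v\le0.8|\eta|+\delta/25$. Near each point of $\Pi_m$, $v\ge0.39M|\eta|\ge Mh/3$.

Apply Lemma 9 with $E=g_m^{-1}W$, $u=h$, $r=2\delta$, $\lambda=0.99$ and $\lambda'=0.8$. Rotating by $g_m$ gives an $(M/3)$-barrier for $W$ at every point of $g_m\Pi_m$.

**The canonicalization.** By compactness, there are finitely many polytopes inside $W$ whose translates cover $S$. Consider the invariant hyperplane arrangement formed by the facets of these translates and the bisectors of the pairs of points in one free orbit. The bisectors ensure that $G$ permutes its chambers freely.

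Each orbit of chambers has a member inside one of the original polytopes. Select one such member from each orbit, and let $\Omega\subset W$ be the union of their closures. Let $\pi$ map every chamber onto the selected member of its orbit. On the hyperplanes, which form a null set, let $\pi$ choose the lexicographically largest point of each orbit.

This canonicalization is polyhedral and depends only on $G$. By Lemma 7, $\underline\rho(\pi)\ge M/3\ge\kappa/300$. □
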